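# Scalable Decomposition for Total Variation Minimization: A Polylogarithmic Method and a Barrier for Isotropic Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether total variation minimization admits a decomposition method that scales like those for elliptic problems, converging linearly at a rate that depends only logarithmically on the problem size while exchanging only interface-sized data. In the plane the answer depends on the discretization. For piecewise constant images on any polygonal mesh of size $N$, we construct a nonoverlapping method that divides the dual energy error in denoising and inpainting by $N$ in $O(\log^2N)$ sweeps, for any number of subdomains. General coercive data terms are treated by a surrogate step. The coarse problem is as large as the interface up to logarithmic factors, and we show that this size is necessary. For the usual isotropic finite differences we prove that no such method exists. There, any method with messages of interface size needs polynomially many sweeps to reach polynomial accuracy, whatever its local solvers, transmission conditions and coarse space.

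## 1 Introduction

Large images are processed in pieces, either to use many processors or because they do not fit into memory. The cost of a method then depends on how often the pieces communicate and how much they exchange. We study both quantities for scalar images in the plane and the model
$$\inf_u\ \tfrac12\|Tu-g\|_{L^2(\Omega)}^2+\tfrac\beta2\|u\|_{L^2(\Omega)}^2+\lambda\int_\Omega|Du| \tag{1}$$
considered by Hilb and Langer [10].

For linear elliptic problems, substructuring methods exchange only interface data and converge linearly, with iteration counts that grow polylogarithmically [28]. To our knowledge nothing comparable has been proved for (1). The early primal methods, such as [8], need not reach the minimizer [14]. Dual methods do converge [11], with energy error $O(1/n)$ after $n$ iterations [4] and $O(1/n^2)$ after acceleration [15]. Hilb and Langer extended the $O(1/n)$ bound to general $T$ and inexact local solvers. Park proved linear decay down to a fixed threshold [20] and pointed out that no two-level method was available [21].

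In this paper we determine, for two standard discretizations, whether a scalable method is possible.

1. For piecewise constant images it is possible (Theorem 4.1). On square pixels this is the anisotropic total variation. The method converges linearly, and the problem size enters its rate only through a squared logarithm.
2. For this discretization, the coarse problem of any method with polylogarithmically many sweeps must be as large as the interface, up to logarithmic factors (Theorem 5.1). A few coarse unknowns per subdomain cannot suffice.
3. For the isotropic finite differences used in [2, 10] it is impossible (Theorem 5.2). A polylogarithmic number of sweeps requires subdomains of $H\times H$ pixels to send $H^{2-o(1)}$ bits, which is essentially all their data.

The method builds on the relative notion of approximate minimization in [10]. An exact description of a subdomain, as seen from its boundary, has quadratic size. A description that is accurate up to a factor four has almost linear size, and it suffices for a fixed relative improvement. The impossibility result rests on a different phenomenon: isotropic differences let a subdomain apply an arbitrary rotation to the signal that passes through it.

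Several ingredients are borrowed. Stream functions for planar flows go back to [9], and moving supplies to a separator is used in [1]. The crossing argument in Lemma 4.2 adapts the sparse reachability structures of [26]; see also [27]. Bisection over levels is due to [12, 3], and the surrogate step follows [10]. Lemma 5.3 is a continuous analogue of pointer chasing [17].

Section 2 fixes the setting, Section 3 states the algorithm, and Section 4 analyses it. Section 5 contains the lower bounds. Section 6 compares the results with earlier work, and Section 7 concludes.

## 2 Fundamentals

### 2.1 The Discrete Problem

Let the polygon $\Omega\subset\mathbb R^2$ be tiled by polygonal cells $x\in X$. Let $E$ be the set of edges shared by two cells, and put $N=|X|+|E|$. For functions that are constant on cells, (1) becomes
$$\min_{u\in\mathbb R^X}\ \tfrac12\langle Bu,u\rangle-\langle f,u\rangle+\sum_{e=xy\in E}c_e|u_x-u_y|. \tag{2}$$
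Here $c_e=\lambda|e|$, while $B$ and $f$ represent $T^*T+\beta I$ and $T^*g$. After scaling the functional, we assume
$$W\le B\le\kappa W,\qquad W=\operatorname{diag}(w),\qquad 1\le w_x\le\mu,$$
and we write $P=N\mu$. Denoising and inpainting have $\kappa=1$. On uniform pixels, $\mu=1$ for denoising and $\mu=1+1/\beta$ for inpainting.

Every edge gives two opposite *arcs*. A *flux* $p$ is an antisymmetric function on arcs, and $\operatorname{div}p(x)$ is its total outflow from $x$. The dual of (2) is
$$\min_{p\le c}\ \mathcal D(p):=\tfrac12\|f-\operatorname{div}p\|_{B^{-1}}^2,$$
where $p\le c$ is required on all arcs. Let $\hat p$ be a minimizer, $\hat u$ the solution of (2), and $u(p)=B^{-1}(f-\operatorname{div}p)$. As in [10], $\frac12\|u(p)-\hat u\|_B^2\le\mathcal D(p)-\mathcal D(\hat p)$.

### 2.2 Decomposition Setting

The cells are partitioned into subdomains $\Omega_1,\dots,\Omega_M$, each bounded by a simple closed polygon. Let $\Gamma_i$ be the edges of $E$ on $\partial\Omega_i$, in cyclic order, and let $\Gamma=\bigcup_i\Gamma_i$. In one *sweep*, every subdomain computes on its own data, sends a message to a coordinator, and receives a reply. The coordinator knows only the mesh and the messages.

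The graph $G_i$ has as vertices the cells of $\Omega_i$ and one *terminal* at the midpoint of each edge of $\Gamma_i$. Cells are joined across their common edges. Each terminal is joined to its cell by two arcs, which inherit the capacities of that edge. Thus $G_i$ is connected and is drawn in a disc with the terminals on the boundary. The *outflow* of a flux on $G_i$ is the vector $z\in\mathbb R^{\Gamma_i}$ of its values on the arcs into the terminals. We write $z(I)=\sum_{\gamma\in I}z_\gamma$, and similarly for other functions.

### 2.3 Transfers

Given capacities $r\ge0$ on the arcs and supplies $\sigma\in\mathbb R^X$, a *transfer* is a flux $h\le r$ such that $\operatorname{div}h(x)$ lies between $0$ and $\sigma_x$ for every $x$. Its *value* is $\sum_x(\operatorname{div}h(x))^+$. Let $\partial^+U$ and $\partial^-U$ be the arcs leaving and entering a set $U$. By the max-flow min-cut theorem, the largest value is
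$$\operatorname{val}(r,\sigma)=\sum_x\sigma_x^++\min_{U\subset X}\big(r(\partial^+U)-\sigma(U)\big). \tag{3}$$
Replacing $(r,\sigma)$ by $(r-h,\sigma-\operatorname{div}h)$ leaves the minimum in (3) unchanged. It therefore lowers $\operatorname{val}$ by exactly the value of $h$.

## 3 Algorithm

### 3.1 Interface Descriptions

Fix a subdomain with integer capacities $r$ and integer supplies $\sigma$. Let $\mathcal P(r)$ be the set of outflows of fluxes $h\le r$ on $G_i$ that have zero divergence at all cells. For $I\subset\Gamma_i$ put
$$d(I)=\min\{r(\partial^-U):\ U\text{ a vertex set of }G_i,\ U\cap\Gamma_i=I\}.$$
Number the $\nu=|\Gamma_i|$ *corners*, one between each two consecutive terminals. Let $d(a,b)$ be the value of $d$ on the cyclic interval of terminals from corner $a$ to corner $b$. A vector with $z(\Gamma_i)=0$ has a stream function $\varphi$ on the corners, such that the sum of $z$ over this interval is $\varphi_b-\varphi_a$.

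Bisect the list of corners recursively. For each bisection, consider both orderings $(\mathcal L,\mathcal R)$ of the two halves. Consider also each $F\in\{0,1,2,4,\dots\}$ up to the first value that is at least $\max d$, and put
$$\mathcal R_F=\{b\in\mathcal R:\ d(a,b)\le F\text{ for some }a\in\mathcal L\}.$$
For $a\in\mathcal L$ let $b^-,b^+$ be the first and last $b\in\mathcal R$ with $d(a,b)\le F$, if there is one. Impose
$$\varphi_b-\varphi_a\le F/2\qquad\text{for all }b\in\mathcal R_F\cap[b^-,b^+]. \tag{4}$$
Let $\widetilde{\mathcal P}(r)$ be the set of $z$ with $z(\Gamma_i)=0$ whose stream function satisfies all these constraints.

To account for supplies, obtain $r^+$ from $r$ by giving capacity zero to the arcs out of terminals. Let $\mathcal S^+$ be the set of outflows of fluxes $h\le r^+$ with $0\le\operatorname{div}h\le\sigma^+$ at all cells. Choose an integer flux $h^0$ of this kind with the largest total outflow, and call its outflow $z^0$. Put
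$$\widetilde{\mathcal S}^+=\{z:\ 0\le z\le z^0+\zeta\text{ for some }\zeta\in\widetilde{\mathcal P}(r^+-h^0)\}.$$
Reversing all arcs and the sign of $\sigma$ defines sets $\mathcal S^-$ and $\widetilde{\mathcal S}^-$ of *inflows* that are absorbed by the negative supplies.

### 3.2 The Iteration

**Algorithm 1 (one sweep).** *Input:* integer $r,\sigma$.

1. Subdomain $i$ sends its sets $\widetilde{\mathcal P}_i=\widetilde{\mathcal P}(r)$, $\widetilde{\mathcal S}_i^+$ and $\widetilde{\mathcal S}_i^-$.
2. The coordinator solves the *coarse problem*: maximize $\sum_iz_i^+(\Gamma_i)$ over $z_i\in\widetilde{\mathcal P}_i$ and $z_i^\pm\in\widetilde{\mathcal S}_i^\pm$, subject to
$$(z_i^++z_i-z_i^-)_\gamma+(z_j^++z_j-z_j^-)_\gamma=0\qquad\text{for }\gamma\in\Gamma_i\cap\Gamma_j,\ i\ne j.$$
3. Subdomain $i$ computes three fluxes that realize $z_i,z_i^+,z_i^-$, and a largest transfer that uses only its interior edges. It outputs the average of these four fluxes.

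For $u\in\mathbb R^X$ and capacities $r\ge0$ define, for fluxes $q\le r$,
$$v(q)=u-W^{-1}\operatorname{div}q,\qquad \Phi(q)=\tfrac12\|u\|_W^2-\tfrac12\|v(q)\|_W^2=\langle u,\operatorname{div}q\rangle-\tfrac12\|\operatorname{div}q\|^2_{W^{-1}}.$$
Let $\hat q$ be a maximizer of $\Phi$, and put $\hat\Phi=\Phi(\hat q)$ and $\hat v=v(\hat q)$. The vector $\hat v$ is unique, and $\hat q$ saturates every arc $(x,y)$ with $\hat v_x>\hat v_y$.

**Algorithm 2 (bisection of levels).** *Input:* $u$, $r$, a bound $A\ge\|u\|_\infty$ and a tolerance $0<\eta\le A$.

Put $\Delta_j=2^{1-j}A$, and let $J$ be minimal with $\Delta_J\le\eta/P$. Put $\eta'=2^{-J-1}\Delta_J$, $V=2AP$ and $\omega=\eta'/(2N)$. Start from $q=0$. For $j=1,\dots,J$ and $\iota=1,3$ perform the following *pass*.

1. For every level $t=-A+(4k+\iota)\Delta_j\in(-A,A)$, $k\in\mathbb Z$, form the band $Z_t=\{x:|v_x(q)-t|<2\Delta_j\}$. These bands are disjoint. Exchange the band indices of the cells along $\Gamma$.
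2. Repeat the following $\lceil16\ln(2V/\eta')\rceil$ times, with the bands fixed.
   - Give the arcs inside a band the capacities $r-q$, and give $x\in Z_t$ the supply $w_x(v_x(q)-t)$. Set all other data to zero.
   - Cap the moduli of these data at $V$ and round them towards zero to multiples of $\omega$.
   - Apply Algorithm 1 in units of $\omega$, and add its output to $q$.

**Algorithm 3 (outer iteration).** *Input:* $p^0\le c$. For $n=0,1,\dots$:

1. Put $u=u(p^n)$ and $r=c-p^n$. Compute
$$\delta=\max_{(x,y)}\ \max_{0\le t\le r(x,y)}\big(t(u_x-u_y)-t^2\big).$$
Stop if $\delta=0$. Otherwise put $R=2P^2\sqrt\delta$.
2. Let $q^0$ saturate the arcs with $u_x-u_y>2R$ and vanish on all other edges. Delete the edges of these arcs. On each connected component of the remaining graph, subtract from $v(q^0)$ the value of $u$ at one cell of that component. Call the result $\bar u$.
3. Apply Algorithm 2 to $\bar u$ and the remaining capacities, with $A=3NR$ and $\eta=\delta/(2AN)$. With its output $q$, put $p^{n+1}=p^n+q^0+q$.

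Steps 1 and 2 take $O(1)$ sweeps with $O(|\Gamma_i|)$ numbers per subdomain. To find the components, each subdomain reports which of its terminals it connects. If $B$ is not diagonal, evaluating $u(p^n)$ costs one application of $B^{-1}$ per iteration, as in the surrogate technique of [10]. We do not count this application as a sweep.

## 4 Convergence Analysis

### 4.1 Main Results

**Theorem 4.1.** *The following statements hold with absolute constants, for every mesh, decomposition and choice of data.*

*(i) The iterates of Algorithm 3 satisfy*
$$\mathcal D(p^{n+1})-\mathcal D(\hat p)\le\Big(1-\frac{1-1/N}{\kappa}\Big)\big(\mathcal D(p^n)-\mathcal D(\hat p)\big).$$
*With $L=\log_2(N\mu)$, one iteration takes $O(L^2)$ sweeps. In each sweep subdomain $i$ sends and receives $O(|\Gamma_i|L^2)$ numbers, and the coarse problem is a linear program with $O(|\Gamma|L^3)$ nonzero coefficients.*

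*(ii) Let $B=W$, $A\ge\|W^{-1}f\|_\infty$, $0<\varepsilon\le A$ and $\ell=\log_2(PA/\varepsilon)$. Then Algorithm 2 computes $\hat u$ with maximum error at most $\varepsilon$ in $O(\ell^2)$ sweeps. In each of them subdomain $i$ sends $O(|\Gamma_i|\ell^3)$ bits.*

In the language of [10], every iteration produces a $\rho$-approximate minimizer of the global problem, with $\rho=(1-1/N)/\kappa$. For denoising and inpainting it divides the energy error by $N$. The proof is given in Section 4.3.

### 4.2 Auxiliary Results

**Lemma 4.2.** *We have $\widetilde{\mathcal P}(r)\subset\mathcal P(r)\subset4\widetilde{\mathcal P}(r)$. With $\ell=\log_2(\nu+\max d+2)$, the set $\widetilde{\mathcal P}(r)$ is specified by $O(\nu\ell^2)$ integers of $O(\ell)$ bits. With auxiliary variables it is described by $O(\nu\ell^3)$ difference constraints.*

*Proof.* We first show that
$$z\in\mathcal P(r)\iff z(\Gamma_i)=0\ \text{ and }\ \varphi_b-\varphi_a\le d(a,b)\text{ for all corners }a\neq b. \tag{5}$$
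Necessity is clear. For sufficiency, by the max-flow min-cut theorem we must show that $\chi(U):=r(\partial^-U)-z(U\cap\Gamma_i)\ge0$ for all vertex sets $U$.

The function $\chi$ is additive over the connected components of $U$, so we may assume that $U$ is connected. If $U_1,\dots,U_k$ are the components of its complement, then $z(\Gamma_i)=0$ gives $\chi(U)=\sum_j\chi(U_j^c)$. Both $U_j$ and $U_j^c$ are connected. By the Jordan curve theorem their terminals cannot alternate around the disc. Hence $U_j^c\cap\Gamma_i$ is empty, all of $\Gamma_i$, or an interval. In each case $\chi(U_j^c)\ge0$, which proves (5).

The function $d$ is submodular, because cut capacities are. So, if the chords $ab$ and $a'b'$ cross,
$$d(a,b')+d(a',b)\le d(a,b)+d(a',b'). \tag{6}$$
We claim that $d(a,b)\le2F$ for every pair in (4). Choose $a'\in\mathcal L$ with $d(a',b)\le F$. The claim is clear if $a'=a$ or $b=b^\pm$. Otherwise the chord $a'b$ crosses $ab^-$ or $ab^+$, and (6) gives $d(a,b)\le2F$. By (5), it follows that $z/4$ satisfies (4) whenever $z\in\mathcal P(r)$.

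Conversely, any two distinct corners $a,b$ are separated by some bisection. The smallest admissible $F\ge d(a,b)$ satisfies $F\le2d(a,b)$, because $d$ is integer valued. Thus (4) implies $\varphi_b-\varphi_a\le d(a,b)$, and (5) gives the first inclusion.

Each corner takes part in $O(\log\nu)$ bisections, and there are $O(\ell)$ values of $F$. For each of these it suffices to list $\mathcal R_F$ and the indices $b^\pm$. For the last statement, build a binary tree over $\mathcal R_F$, with one variable per node that is constrained to be at least those of its children. Each range in (4) is a union of $O(\log\nu)$ nodes. ∎

**Lemma 4.3.** *We have $\widetilde{\mathcal S}^\pm\subset\mathcal S^\pm\subset4\widetilde{\mathcal S}^\pm$.*

*Proof.* By symmetry, Lemma 4.2 and $z^0\ge0$, it suffices to show that
$$\mathcal S^+=\{z:\ 0\le z\le z^0+\zeta\text{ for some }\zeta\in\mathcal P(r^+-h^0)\}.$$
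Adding a flux that realizes $\zeta$ to $h^0$ shows that $z^0+\zeta\in\mathcal S^+$. Deleting paths from the resulting flux gives every smaller nonnegative vector.

Conversely, let $h$ realize $z\in\mathcal S^+$, and decompose $h-h^0$ into directed paths and cycles. A path that starts at a cell starts where $h^0$ has spare supply. It cannot end at a terminal, since $h^0$ is maximal. Let $\zeta$ be the outflow of the paths that join two terminals. Then $\zeta=z-z^0$ where $z\ge z^0$, and $\zeta\ge z-z^0$ elsewhere. ∎

**Proposition 4.4.** *Algorithm 1 returns a transfer of value at least $\operatorname{val}(r,\sigma)/16$.*

*Proof.* The fluxes in step 3 exist by Lemmas 4.2 and 4.3. Their average respects the capacities and supplies. By the coupling constraints, it has the same value on both halves of each interface edge. Hence it is a transfer. Its value is $\frac14(V_c+V_l)$, where $V_c$ is the coarse optimum and $V_l$ is the sum of the local optima.

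Decompose a largest transfer into paths. Those that avoid $\Gamma$ have total value at most $V_l$. Cut the other paths at every terminal. In $\Omega_i$, their first pieces have an outflow in $\mathcal S_i^+$, their middle pieces an outflow in $\mathcal P(r)$, and their last pieces an inflow in $\mathcal S_i^-$. These vectors satisfy the coupling constraints. After division by four they are feasible for the coarse problem. Hence $\operatorname{val}(r,\sigma)\le V_l+4V_c$. ∎

For $q\le r$ write $v=v(q)$, and define
$$U_t=\{x:\hat v_x>t\},\qquad e_t(q)=\sum_xw_x(v_x-t)^+-\sum_xw_x(\hat v_x-t)^+.$$
A *transfer at level $t$* is a transfer for the data $(r-q,\,W(v-t))$.

**Lemma 4.5.** *The largest value of a transfer at level $t$ is*
$$e_t(q)=(r-q)(\partial^+U_t)+\sum_{x\in U_t}w_x(t-v_x)^++\sum_{x\notin U_t}w_x(v_x-t)^+. \tag{7}$$
*Adding to $q$ a transfer at any level increases none of the $e_t$.*

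*Proof.* For every set $U$,
$$(r-q)(\partial^+U)\ge\sum_{x\in U}\operatorname{div}(\hat q-q)(x)=\sum_{x\in U}w_x(v_x-\hat v_x).$$
Equality holds for $U=U_t$, because $\hat q$ saturates the arcs leaving $U_t$. So the minimum in (3) equals $-\sum_xw_x(\hat v_x-t)^+$ and is attained at $U_t$. This proves the first statement.

A transfer at level $t'$ moves each $v_x$ towards $t'$ without passing it. For $t\ge t'$ it cannot increase $\sum w_x(v_x-t)^+$. For $t\le t'$ it cannot increase $\sum w_x(t-v_x)^+$. These two sums differ by a constant, since $\sum w_xv_x$ is preserved. ∎

**Proposition 4.6.** *The output of Algorithm 2 satisfies*
$$\|v(q)-\hat v\|_\infty\le\eta,\qquad\hat\Phi-\Phi(q)\le2A\eta.$$
*With $\ell=\log_2(PA/\eta)$, the algorithm takes $O(\ell^2)$ sweeps, and the integers passed to Algorithm 1 have $O(\ell)$ bits.*

*Proof.* The counts follow from $J=O(\ell)$ and $\log(V/\omega)=O(\ell)$. Every update is a sum of transfers at levels in $(-A,A)$, supported in disjoint bands. So $|v|\le A$ throughout, and no $e_t$ ever increases. Moreover, $e_{\pm A}\ge0$ forces $|\hat v|\le A$, and hence $e_{\pm A}=0$.

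Consider one pass, and let $V_k$ be the largest value of a transfer for the unrounded band data after $k$ repetitions. Then $V_k\le V$. Capping at $V$ does not change this value, and rounding lowers any cut by at most $N\omega$. By Proposition 4.4,
$$V_{k+1}\le V_k-\tfrac1{16}(V_k-N\omega).$$
Therefore $V_k\le N\omega+(15/16)^kV$, which is at most $\eta'$ at the end of the pass.

Put $\eta_j=(2^j-1)\eta'$, so that $\eta_j\le\Delta_J/2$. We show by induction that, after stage $j$,
$$e_t\le\eta_j\qquad\text{for all }t\in(-A+\Delta_j\mathbb Z)\cap[-A,A].$$
This is true for $j=0$. Let $t$ be a new level of stage $j$, and put $t^\pm=t\pm\Delta_j$. Throughout the stage, $e_{t^\pm}\le\eta_{j-1}<\Delta_j$. Since $w_x\ge1$, formula (7) has three consequences:

- The set $U_{t^-}\setminus U_{t^+}$ lies in the band $Z_t$.
- Cells with $v_x>t$ lie in $U_{t^-}$, and cells with $v_x<t$ lie outside $U_{t^+}$.
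- The arcs leaving $U_{t^-}$ or $U_{t^+}$ have total residual capacity at most $2\eta_{j-1}$.

After the pass that treats $t$, decompose a largest transfer at level $t$ into paths. A path that uses none of the arcs just mentioned stays in $U_{t^-}$ and never visits $U_{t^+}$. It therefore lies in $Z_t$, and such paths have total value at most $\eta'$. Hence $e_t\le2\eta_{j-1}+\eta'=\eta_j$.

Applying (7) at the two final levels that enclose $\hat v_x$ gives $|v_x-\hat v_x|\le\Delta_J+\eta_J\le\eta$. The function $t\mapsto e_t$ is $P$-Lipschitz, so $e_t\le\eta_J+P\Delta_J/2\le\eta$ on $[-A,A]$. Finally, $\sum w_xv_x=\sum w_x\hat v_x$ gives
$$\hat\Phi-\Phi(q)=\tfrac12\|v\|_W^2-\tfrac12\|\hat v\|_W^2=\int_{-A}^Ae_t\,dt\le2A\eta.\qquad∎$$

**Lemma 4.7.** *In Algorithm 3 we have $\delta\le\hat\Phi\le2P^3\delta$ and $\|\hat v-u\|_\infty\le R$. Moreover, $\hat q$ can be chosen with $|\hat q|\le R$.*

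*Proof.* Testing $\Phi$ with a flux on a single edge gives $\delta\le\hat\Phi$. Choose $\hat q$ without directed cycles, and put $y=\operatorname{div}\hat q$. Comparing $\hat q$ with its multiples $\tau\hat q$, $\tau<1$, gives $\langle u,y\rangle\ge\|y\|_{W^{-1}}^2$. Hence
$$\tfrac12\|y\|_{W^{-1}}^2\le\hat\Phi\le\langle u,y\rangle.$$
It follows that $\|\hat v-u\|_\infty^2\le2\hat\Phi$, and that $\hat q^2\le\frac14\|y\|_1^2\le P\hat\Phi/2$ on every arc.

Since $\langle u,y\rangle\ge\hat\Phi$, some arc $(x,x')$ with $\hat q\ge0$ has $\hat q(x,x')(u_x-u_{x'})\ge\hat\Phi/N$. Taking $t=\hat q(x,x')/(NP)$ in the definition of $\delta$ gives $\delta\ge\hat\Phi/(2N^2P)$. All assertions follow. ∎

### 4.3 Proof of Theorem 4.1

Consider iteration $n$. For $q\le r$, the decrease of the energy is
$$\mathcal G(q):=\mathcal D(p^n)-\mathcal D(p^n+q)=\langle u,\operatorname{div}q\rangle-\tfrac12\|\operatorname{div}q\|_{B^{-1}}^2.$$
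From $W^{-1}/\kappa\le B^{-1}\le W^{-1}$ we get $\mathcal G(q)\ge\Phi(q)$ and $\Phi(q/\kappa)\ge\mathcal G(q)/\kappa$. In particular,
$$\hat\Phi\ge\big(\mathcal D(p^n)-\mathcal D(\hat p)\big)/\kappa.$$
If $\delta=0$, Lemma 4.7 shows that $p^n$ is optimal.

Let $\delta>0$. An arc with $u_x-u_y>2R$ has $\hat v_x>\hat v_y$. So $\hat q$ agrees with $q^0$ on the deleted edges, and $|q^0|\le R$. On each remaining component $u$ varies by at most $2NR$. Thus $\|\bar u\|_\infty\le3NR=A$.

A flux on the remaining edges has total divergence zero on each component. Subtracting constants on components therefore does not change the maximization problem. Proposition 4.6 yields
$$\hat\Phi-\Phi(q^0+q)\le2A\eta=\delta/N\le\hat\Phi/N,$$
which proves the contraction in (i). Since $A/\eta=72N^3P^4$, we have $\ell=O(L)$ in Proposition 4.6. The counts follow from that proposition and Lemma 4.2.

For (ii), apply Algorithm 2 with $u=W^{-1}f$, $r=c$ and $\eta=\varepsilon$, so that $\hat v=\hat u$. The subdomains send only band indices, the vectors $z^0$, and the integers of Lemma 4.2. ∎

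## 5 Lower Bounds

In this section the image consists of $Q\times Q$ square subdomains of $H\times H$ unit pixels, and we denoise with $B=I$ and $\lambda=1$. Methods are deterministic and are given by arbitrary Borel maps, so computation is free. At the end, each subdomain outputs its part of the image.

### 5.1 Size of the Coarse Problem

In each sweep, let every subdomain exchange arbitrary messages with its eight neighbours. Let the subdomains together send $S$ bits to the coordinator, whose replies are unrestricted.

**Theorem 5.1.** *Suppose such a method solves (2) with maximum error below $1/(2N)$ for all $|g|\le7$, using $k$ sweeps, where $1\le k\le Q-2$. Then*
$$S\ge\frac{|\Gamma|}{4k(k+2)}.$$

*Proof.* Cut every pixel row, starting from the left, into segments of length $l=(k+2)H$ and possibly a shorter remainder. Let $u^0$ take the values $0$ and $2$ on the segments in a checkerboard pattern. Let $p^0$ be $1$ on arcs from value $2$ to value $0$, and zero inside segments. Assign a bit to every full segment. Obtain $g$ from $u^0+\operatorname{div}p^0$ by adding each bit to the first pixel of its segment.

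A flux of modulus at most one spreads the bit evenly over its segment. The resulting image is $u^0$ plus the bit divided by $l$, and all arcs along which it decreases are saturated. It is therefore $\hat u$. So the output at the last pixel of a segment reveals its bit.

Suppose two assignments produce the same messages to the coordinator. Choose a segment on which they differ, as far to the right as possible. The subdomain containing its last pixel is $k+1$ columns of subdomains away from its first pixel. The data within $k$ columns agree for the two assignments, and so do the replies of the coordinator. The outputs therefore agree, a contradiction. Hence
$$kS\ge QH\lfloor Q/(k+2)\rfloor\ge\frac{Q^2H}{2(k+2)}\ge\frac{|\Gamma|}{4(k+2)}.\qquad∎$$

Thus the message size in Theorem 4.1(ii) is optimal up to logarithmic factors once $Q$ exceeds a power of $\log N$. A conventional coarse space, with $S=O(M\log N)$, needs at least of the order of $\min\{Q,(H/\log N)^{1/2}\}$ sweeps.

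### 5.2 Isotropic Finite Differences

Let $\nabla u(i,j)=\big(u(i+1,j)-u(i,j),\ u(i,j+1)-u(i,j)\big)$, where differences across the boundary are zero. The discretization of [2, 10] is
$$\min_u\ \tfrac12\|u-g\|^2+\sum_{i,j}|\nabla u(i,j)|. \tag{8}$$
Let each subdomain know $g$ up to distance $H/4$ from itself. In each sweep it broadcasts $s\ge1$ bits, which may depend on its data and on all earlier broadcasts. This covers any overlap up to $H/4$, any transmission condition, and any coarse problem built from the messages.

**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. If such a method solves (8) in $k$ sweeps, with maximum error at most $N^{-C}$ for all $|g|\le5$, then*
$$k+1\ge c\,\min\big\{Q,\ (H^2/s)^{1/3}\big\}.$$

For $s=H\log^{O(1)}N$ and $Q=\lceil H^{1/3}\rceil$, this gives $N^{1/8-o(1)}$ sweeps. Problem (2) is solved to the same accuracy in $O(\log^2N)$ sweeps with $s=O(H\log^3N)$. Since the initial error is polynomially bounded, Theorem 5.2 also excludes every linear rate $1-1/\log^{O(1)}N$ for (8) with such messages.

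The proof needs two lemmas.

**Lemma 5.3.** *Let $m\ge4$. Player $j\in\{1,\dots,k\}$ holds $A_j\in SO(m)$. In each of $k-1$ rounds, all players simultaneously broadcast $s$ bits each. If some function of the transcript is always within $1/2$ of $A_k\cdots A_1e_1$, then $k^3s\ge m^2/64$.*

*Proof.* We use the transport inequality
$$\mathsf W_2(\pi,\mathrm{Haar})^2\le\frac8{m-2}\,\mathrm{KL}(\pi\,|\,\mathrm{Haar})$$
for laws $\pi$ on $SO(m)$, with the Hilbert–Schmidt distance. It follows from the Ricci curvature $(m-2)/4$ of $SO(m)$ [16] and the Otto–Villani theorem [19].

Let $\mathfrak u$ be the uniform law on the unit sphere. Put $\Theta_\pi(x)=\mathsf W_2(\operatorname{law}(Ax),\mathfrak u)$ with $A\sim\pi$. This function is $1$-Lipschitz in $x$. Coupling $A$ optimally with a Haar matrix gives
$$\int\Theta_\pi^2\,d\mathfrak u\le\frac1m\mathsf W_2(\pi,\mathrm{Haar})^2\le\frac{16}{m^2}\,\mathrm{KL}(\pi\,|\,\mathrm{Haar}). \tag{9}$$

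Draw the $A_j$ independently from Haar measure, and put $x_j=A_j\cdots A_1e_1$. Let $\Pi_t$ be the transcript of the first $t$ rounds, and let $Y_t=(\Pi_t,A_1,\dots,A_t)$. Define
$$\epsilon_t^2=\mathbb E\,\mathsf W_2\big(\operatorname{law}(x_{t+1}\mid Y_t),\mathfrak u\big)^2,$$
so that $\epsilon_0=0$.

The inputs that produce a given transcript form a product set. Hence the matrices remain independent conditionally on the transcript. The law $\pi$ of $A_{t+2}$ given $Y_{t+1}$ is thus determined by $\Pi_t$ and the message of player $t+2$ in round $t+1$. Given $Y_t$, that message is independent of $x_{t+1}$.

Now $\epsilon_{t+1}^2=\mathbb E\,\Theta_\pi(x_{t+1})^2$. Condition on $Y_t$ and on that message, and couple $x_{t+1}$ optimally with a uniform vector. The Lipschitz bound and (9) give
$$\epsilon_{t+1}\le\epsilon_t+\frac4m\big(\mathbb E\,\mathrm{KL}(\pi\,|\,\mathrm{Haar})\big)^{1/2}.$$
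The expectation is the mutual information between $A_{t+2}$ and $\Pi_{t+1}$. By conditional independence, only the messages of player $t+2$ contribute to it, so it is at most $ks$. Consequently $\epsilon_{k-1}\le4(k^3s)^{1/2}/m$.

Every point of $\mathbb R^m$ has root mean square distance at least one from a uniform unit vector. The hypothesis therefore forces $\epsilon_{k-1}\ge1/2$. ∎

A *state* is a vector $(y_0,\dots,y_{2m})$. Its *gaps* are $d_l=y_l-y_{l-1}$, and its *signal* is $\xi=(d_{2a}-d_{2a-1})_{a=1}^m$. Let $S_l(t)$ multiply $d_{l+1}-d_l$ by $t$ while changing only $y_l$. A *move* applies maps $S_l(t_l)$ at pairwise nonadjacent indices $l$.

**Lemma 5.4.** *There are a constant $C_0$ and a compact set $\mathcal T\subset\mathbb R\setminus\{0,-1\}$ with the following property. For each $A\in SO(m)$, the orthogonal map of the gaps that sends $\xi$ to $A\xi$ and fixes all sums $d_{2a-1}+d_{2a}$ is a product of exactly $C_0m$ moves with parameters in $\mathcal T$. Every product of consecutive moves in it has norm at most $C_0$ on the gaps.*

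*Proof.* Consider four consecutive gaps $d_1,\dots,d_4$. The map $S_l(-2)S_l(1/2)$ exchanges two adjacent gaps. By conjugation we can therefore scale any difference $d_a-d_b$ while fixing $d_a+d_b$ and the other gaps.

Scaling $d_2-d_1$ by $t$ and $d_4-d_3$ by $1/t$ acts on $(\xi_1,\xi_2)$ as $\operatorname{diag}(t,1/t)$. Alternatively, scale $d_1-d_3$ and $d_2-d_4$ by $t$, and then $d_1-d_4$ and $d_2-d_3$ by $1/t$. This fixes $d_1+d_2$ and $d_3+d_4$, multiplies $\xi_2-\xi_1$ by $t$, and divides $\xi_1+\xi_2$ by $t$. We have thus realized the one-parameter groups generated by
$$X_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad X_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad X_3=\begin{pmatrix}0&2\\1/2&0\end{pmatrix},$$
the last by conjugating $X_2$ with a diagonal matrix.

These matrices form a basis of $\mathfrak{sl}_2$. Hence the products $e^{\tau_1X_1}e^{\tau_2X_2}e^{\tau_3X_3}$ with $|\tau_i|\le1$ cover a neighbourhood of the identity. Every plane rotation is a fixed power of a rotation in this neighbourhood. It is therefore a word of bounded length with parameters in a fixed compact set.

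By Givens elimination, $A$ is a product of at most $2m$ layers of rotations in disjoint adjacent coordinate planes [23]. Carry out the words of each layer in parallel, and pad with identity moves. Completed layers are orthogonal, and incomplete ones are block diagonal with bounded blocks. This gives the norm bound. All choices can be made Borel measurable in $A$. ∎

*Proof of Theorem 5.2.* By decreasing $c$ we may assume that $H$ is large and $k+3\le Q$. Put $m=\lfloor c_0H\rfloor$ with a small absolute constant $c_0$, and let $A_1,\dots,A_{k+1}\in SO(m)$. Below, $C_1,C_2,\dots$ denote absolute constants.

*Step 1: a recursion on rows.* A pixel row stores a vector by writing its entries in consecutive pixels and extending its first and last entries as constants. We generate each row from the previous one by
$$u(i,j+1)=u(i,j)+\theta(i,j)\big(u(i+1,j)-u(i,j)\big). \tag{10}$$
The choice $\theta=0$ copies the stored vector, and $\theta=1$ shifts it one pixel to the left.

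A move takes two rows. To apply $S_l(t)$, put $a=(1-t)/2$.

- In the first row use $\theta=a/(1-a)$ at the pixel of $y_l$, and $\theta=0$ elsewhere.
- In the second row use $\theta=1-a$ at the pixel of $y_{l-1}$, and $\theta=1$ elsewhere.

The result is the shifted state with $y_l$ replaced by $y_l+a(y_{l-1}-2y_l+y_{l+1})$, as required. Nonadjacent indices are treated simultaneously. A state with all gaps equal to one is reproduced, and its modified gaps in the intermediate row are $2/(1+t)$ and $2t/(1+t)$. For $t\in\mathcal T$ these are bounded away from zero, and $\theta$ is bounded.

The first pixel row stores three entries $(y_0,y_1,y_{2m})$ near the right edge of the image. The next $2m-2$ rows insert $y_2,\dots,y_{2m-1}$, one at a time and equally spaced between $y_1$ and $y_{2m}$. To insert $y_{l+1}$, use $\theta=1/(2m-l)$ at the pixel of $y_l$ and $\theta=1$ elsewhere.

For $j=1,\dots,k+1$, carry out the moves for $A_j$ in the middle third of the $(j+1)$st horizontal strip of subdomains. In all other rows, copy. For small $c_0$ the moves fit into these rows, and the stored vector stays inside the image. Its position in each row does not depend on the matrices.

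Let $\mathcal V$ be the three-dimensional space of images generated in this way. It is spanned by the constant image $\mathbf 1$, the image $u^0$ starting from $(0,1,2m)$, and the image $u^1$ starting from $(1,0,0)$. In the last row, $\mathbf 1$ and $u^0$ have signal zero, while $u^1$ has signal
$$x:=A_{k+1}\cdots A_1e_1.$$
The image $u^0$ depends on $A_j$ only in the rows where the moves for $A_j$ are performed.

*Step 2: the data.* Call a pixel *active* if it stores an entry other than the last one, and *flat* otherwise. Every $u\in\mathcal V$ has $\nabla u=0$ at flat pixels. At an active pixel, $\nabla u$ is the gap of $u$ times $(1,\theta)$, where $\theta=0$ in the last row. The gaps of $u^0$ have modulus at least $1/C_1$.

Put $p=\nabla u^0/|\nabla u^0|$ at active pixels and $p=0$ at flat ones. Then
$$\mathcal J(u):=\sum_{i,j}\big(|\nabla u|-p\cdot\nabla u\big)\ge0,$$
and $\mathcal J$ vanishes on all $u\in\mathcal V$ whose gaps have the same signs as those of $u^0$.

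Let $\psi$ have the values $\big(1,-\frac{2m}{2m-1},\frac1{2m-1}\big)$ at the three initial pixels and vanish elsewhere. Then
$$\langle\psi,\mathbf 1\rangle=\langle\psi,u^0\rangle=0,\qquad\langle\psi,u^1\rangle=1,\qquad\|\psi\|\le2.$$
With $C_1\ge1$, $\varepsilon=1/(8C_1)$ and a small $\alpha>0$ to be chosen, put
$$\bar g=u^0+\varepsilon\psi,\qquad g=\alpha\bar g+\nabla^{\mathsf T}p.$$
Then $|g|\le5$ if $\alpha\le N^{-2}$. Expanding the square shows that the solution of (8) is $\alpha\tilde u$, where $\tilde u$ minimizes $\frac12\|u-\bar g\|^2+\mathcal J(u)/\alpha$.

Let $u^*$ be the orthogonal projection of $\bar g$ onto $\mathcal V$. Let $u^\perp$ be the component of $u^1$ orthogonal to $\mathbf 1$ and $u^0$. Then
$$u^*=u^0+\tau u^\perp,\qquad\tau=\varepsilon/\|u^\perp\|^2.$$
Since $\|u^*-u^0\|\le2\varepsilon$, the gaps keep their signs, and $\mathcal J(u^*)=0$. The signal of $u^*$ in the last row is $\tau x$. By Lemma 5.4 we have $|u^1|\le C_2\sqrt m$, and hence $\tau\ge N^{-2}/C_3$.

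*Step 3: stability.* Comparison with $u^*$ gives
$$\|\tilde u-\bar g\|\le\|u^*-\bar g\|\le1,\qquad\mathcal J(\tilde u)\le\alpha.$$
In particular $|\nabla\tilde u|\le C_4m$ everywhere, and $|\nabla\tilde u|\le\alpha$ at flat pixels. At active pixels we use
$$|b|^2-(p\cdot b)^2\le2|b|\,(|b|-p\cdot b),\qquad b\in\mathbb R^2.$$
It shows that $\tilde u$ satisfies (10) up to an error $C_5\sqrt{m\alpha}$.

Read off the stored vectors from the rows of $\tilde u$. They follow the recursion of Step 1 up to entrywise errors $C_6\sqrt{m\alpha}$, and the rows differ from their constant extensions by at most $N\alpha$. Every product of consecutive row transitions has norm polynomial in $m$. Indeed, $y_0$ is preserved, insertions form convex combinations, completed matrices act orthogonally on the gaps, and Lemma 5.4 bounds the remaining factors.

Summing the propagated errors, we find $\bar u\in\mathcal V$ with $\|\tilde u-\bar u\|\le\eta:=N^{C_7}\sqrt\alpha$. For $\eta\le1$, Pythagoras' theorem gives
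$$\|\bar u-u^*\|^2=\|\bar u-\bar g\|^2-\|u^*-\bar g\|^2\le3\eta.$$
We can therefore fix $\alpha=N^{-C_8}$ so that $\|\tilde u-u^*\|\le N^{-4}$.

*Step 4: reduction.* Take $C=C_8+4$, and run the method on $g$. The signal of the last row of its output, divided by $\alpha$, differs from $\tau x$ by $O(\sqrt m\,N^{-4})$. After normalization it is within $1/2$ of $x$.

For small $c_0$, the data that depend on $A_j$ are seen by at most three subdomains, all in strip $j+1$. Regard these as player $j$. All other subdomains have fixed data, so their messages and outputs are functions of the players' transcript. This includes the subdomains that output the last row. Lemma 5.3, with $k+1$ players and $3s$ bits each, gives $3(k+1)^3s\ge m^2/64$. ∎

## 6 Comparison

### 6.1 Decomposition Methods

The bounds in [4, 10, 15] require a number of iterations that is polynomial in $1/\varepsilon$ to reach accuracy $\varepsilon$. Theorem 4.1 requires $O(\kappa L^2\log(1/\varepsilon))$ sweeps for relative energy error $\varepsilon$. For inpainting, the constant in [10] contains $\|B^{-1}\|=1/\beta$, whereas here $\beta$ enters only through $L$.

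Linear rates for splitting methods on cut functions are known, but they deteriorate polynomially with the problem size [18]. Park [22] characterizes the contraction factor of a given successive subspace correction method. Theorems 5.1 and 5.2 concern all methods with a given amount of communication.

The sweeps in [10] are much cheaper than ours, and that analysis covers higher dimensions and several channels. The sublinear bounds are consistent with Theorem 5.2, which concerns polynomially small errors.

### 6.2 Flow Algorithms

The distributed minimum cut method of [25] needs a number of sweeps at most quadratic in the size of the interface. Planar flows with many sources and sinks can be computed sequentially in almost linear time [1], and in polylogarithmic parallel time with polynomially many processors [24]. These results do not provide polylogarithmically many exchanges of interface size.

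Small approximate descriptions are known for undirected planar graphs [5, 7], and they give approximate flows in few parallel rounds [6]. Our residual capacities are directed, which is why we use Lemma 4.2.

Kyng and Zhang [13] showed that linear systems arising from isotropic total variation can encode general linear systems. Their result is a reduction between running times. Theorem 5.2 is an unconditional bound for the denoising problem itself.

## 7 Conclusion

Planar total variation minimization for piecewise constant images can be decomposed with a linear rate and only logarithmic losses. A coarse problem of interface size is sufficient for this and, up to logarithms, necessary. With isotropic finite differences, no choice of local solvers or coarse space achieves the same.

These results count sweeps and communication. Each sweep takes polynomially many operations, but we have not implemented the method and make no claim about its practical speed. It remains open whether the factor $L^2$ can be removed, and whether a positive result holds for piecewise constant images in three dimensions.
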